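# Finite or Faithful: Ranking Quotients of Generic One-Layer State-Space Language Models with Ordered or Slow Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivalence on next-symbol distributions induces a congruence over strings, whose quotient is the target of active automata learning. We study this quotient for the top-$r$ and rank equivalences on one-layer diagonal state-space models with a generic piecewise affine head. The gates are positive, generic, and either ordered (one neuron is the slowest on every symbol) or slow (every neuron keeps more than half of its value over some fixed pair of symbols). For almost all input weights and biases there are only two possibilities. Either the quotient is finite and one neuron reproduces it, or no two strings are congruent and the quotient determines the whole recurrence. In the second case, the hidden state is an affine image, up to a decaying transient, of the state of every stable invertible diagonal model with an o-minimal head whose disagreement rate tends to zero.

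**Keywords:** Active automata learning. State-space language models. Identifiability.

## 1. Introduction

This paper asks how much of a neural language model survives when its outputs are observed only up to an equivalence. The question comes from verification. Following the tolerance-based method of Weiss et al. (2019), Mayr et al. (2023) attach a congruence over strings to each equivalence $\mathcal S$ on distributions. They learn its quotient as a probabilistic deterministic finite automaton (PDFA) and prove termination when the quotient is finite. They also propose coarse equivalences, such as having the same most likely symbol, as a remedy for state explosion.

Two questions remain open there and in Carrasco et al. (2024). For which networks is the quotient finite? When it is infinite, does a coarse equivalence at least make part of the hidden state unnecessary?

We answer both, for almost all parameters, for the top-$r$ and rank equivalences on a class of one-layer state-space models. These have positive gates, ordered or slow, and a piecewise affine head such as a ReLU network (Sec. 2). There are two contributions.

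1. We prove that typical decision boundaries of these models cannot be confined to a tame set of codimension two in the state space of any diagonal model (Sec. 3).
2. We deduce a dichotomy (Sec. 4). Either the quotient is finite, or it merges no strings and every stable invertible diagonal model with an o-minimal head that reproduces it contains all the original neurons, however weak or short-lived. For a nontrivial head, the second case has positive measure exactly when the gates of the leading neuron sum to more than one.

So the least width needed to reproduce the most likely symbol of such a model of width $d$ is either $1$ or $d$. Earlier work is discussed in Sec. 5.

## 2. Language models

Let $\Sigma$ be a finite alphabet with at least two symbols, $\lambda$ the empty string, and $\Sigma_\$\triangleq\Sigma\cup\{\$\}$. A language model $\mathcal L$ maps each $u\in\Sigma^*$ to a distribution over $\Sigma_\$$. We write $\|\cdot\|$ for the maximum norm and $\operatorname{vol}$ for Lebesgue measure. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

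### 2.1. Equivalence between language models

Throughout, $\mathcal S$ is $\mathit{top}_r$ (same set of $r$ best-ranked symbols) or $\mathit{rank}_r$ (same ranking of them). Following Mayr et al. (2023),

$$u\equiv_{\mathcal S}v\iff\forall w\in\Sigma^*.\ \mathcal L(uw)=_{\mathcal S}\mathcal L(vw),$$

and $\mathcal L$ is *$\mathcal S$-regular* if $\equiv_{\mathcal S}$ has finitely many classes. Two models are *equivalent* if $\mathcal L(u)=_{\mathcal S}\mathcal L'(u)$ for all $u$.

We also use a weaker relation. Let $\mathit{err}_n$ be the fraction of $u\in\Sigma^n$ with $\mathcal L(u)\ne_{\mathcal S}\mathcal L'(u)$. For $\mathit{top}_1$, this is the word error rate on uniformly random prefixes. We say that $\mathcal L'$ *imitates* $\mathcal L$ if $\liminf_n\mathit{err}_n=0$.

### 2.2. Diagonal state-space models

A *diagonal state-space model* (SSM) of width $d$ consists of real invertible $d\times d$ matrices $A_\sigma$, input weights $B_\sigma\in\mathbb R^d$, a bias $b\in\mathbb R^d$, and a *head* $H:\mathbb R^d\to\mathbb R^{\Sigma_\$}$. The matrices are simultaneously diagonalizable over $\mathbb C$, with eigenvalues of modulus less than one. The model is

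$$h(\lambda)\triangleq0,\qquad h(u\sigma)\triangleq A_\sigma h(u)+B_\sigma,\qquad\mathcal L(u)\triangleq\operatorname{softmax}H(h(u)+b).$$

This is the recurrence of Gu and Dao (2023), with gates and inputs computed from the current symbol. The eigenvalues of the $A_\sigma$ along a common eigenvector form a *gate vector*.

Two strings are *anagrams* if they have the same symbol counts. The product $A_u$ of the matrices along $u$ is the same for all anagrams of $u$.

Let $X$ be the compact space of left-infinite strings. The *cylinder* $Xw$ consists of those ending in $w$. The map $h$ extends continuously to $X$, and for some $q<1$ and all $x\in X\cup\Sigma^*$,

$$h(xu)=F_u(h(x)),\quad\text{where }F_u(y)\triangleq A_uy+h(u),\qquad\|h(xu)-h(u)\|\le Cq^{|u|}.\tag{1}$$

We call $h:X\to\mathbb R^d$ the *state map*. It is *full* if its image lies in no affine hyperplane.

A head is *definable* if it is definable in some o-minimal expansion of the real field. This includes all finite networks built from affine maps, ReLU, products, normalization, $\exp$ and $\tanh$ (Wilkie (1996)). We use two facts about definable sets.

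- **(O1)** Outside a definable subset of smaller dimension, a definable set of dimension $k$ is locally a $C^1$ manifold of dimension $k$. The relative boundary of a definable subset of such a manifold has dimension less than $k$ (van den Dries (1998)).
- **(O2)** A Hausdorff limit of compact sets of dimension at most $k$, taken from one bounded definable family, is definable and has dimension at most $k$ (Lion and Speissegger (2004); van den Dries (2005)).

### 2.3. Target models

An imitator may be any SSM with a definable head. The target is more special. Its matrices are $A_\sigma=\operatorname{diag}(a_1(\sigma),\dots,a_d(\sigma))$, with *gates* $a_i(\sigma)\in(0,1)$. The coordinates $h_i$ are its *neurons*, and $a_i(u)$ is the product of the gates along $u$. The gates are

- *ordered* if $a_1(\sigma)>a_i(\sigma)$ for all $i>1$ and all $\sigma$;
- *slow* if there are symbols $\sigma\neq\sigma'$ such that the numbers $\beta_i\triangleq a_i(\sigma\sigma')$ satisfy $\beta_1>\dots>\beta_d>1/2$.

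Up to renumbering, distinct time-invariant gates are ordered, and almost all gates above $1/\sqrt2$ are slow. Put

$$s\triangleq\sum_{\sigma\in\Sigma}a_1(\sigma).$$

Slow gates have $s\ge2\sqrt{\beta_1}>1$.

Ordered or slow gates are *admissible* if

- the gate vectors $a_1,\dots,a_d$ are distinct;
- $s\neq1$, and $a_1(\sigma)+a_1(\sigma')\ne1$ for all $\sigma\ne\sigma'$;
- the linear forms $B\mapsto h_1(u)$, for $u\in\Sigma^*$, are distinct.

These conditions exclude only a null set. To see this for the last one, suppose first that $a_1$ does not depend on the symbol. The coefficients of the form are then polynomials in $a_1$ with coefficients in $\{0,1\}$, and these polynomials determine $u$. So the condition holds for every rational or transcendental $a_1$. For general gates it therefore fails only on countably many proper algebraic sets.

The head of the target is piecewise affine, with finitely many polyhedral pieces. Fix a finite arrangement of hyperplanes such that the $\mathcal S$-class of $\operatorname{softmax}H(y)$ is constant on each open chamber. A *wall* is a relatively open facet between two chambers of different classes. The head is *oblique* if the normal of every wall has $d$ nonzero coordinates. Any piecewise affine head becomes oblique when precomposed with almost any linear map of $\mathbb R^d$.

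**Proposition 2.1** *Suppose that no $h(u)+b$, $u\in\Sigma^*$, lies on the arrangement, and that $h(X)+b$ misses the closure of every wall. Then, for some $N$, the class of $\mathcal L(u)$ for $|u|\ge N$ depends only on the last $N$ symbols of $u$.*

**Proof** The compact set $h(X)+b$ is at positive distance from the walls. By (1), for large $N$, the points $h(u)+b$ with a given suffix of length $N$ lie in an open ball that misses all walls. Any two chambers meeting this ball are joined inside it by a segment that crosses the arrangement only at facets. None of these is a wall, so the chambers have the same class. □

**Proposition 2.2** *For almost every $b$, if $h(X)+b$ meets the closure of a wall $P$, then it meets $P$.*

**Proof** For $d=1$, $P$ is a point. Otherwise, let $c$ be its normal and restrict $b$ to a hyperplane on which $c\cdot b$ is constant. Suppose $b\in\overline P-h(x)$. The convex set $P-h(x)$ is open in that hyperplane and has positive density at $b$. So $b$ is not a density point of the complement of $P-h(X)$. The density theorem and Fubini's theorem give the claim. □

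## 3. Decision boundaries

In this section the gates are admissible and $s>1$. Discarding a null set of input weights, we assume

$$h_1\text{ is injective on }\Sigma^*,\qquad h_i(\sigma\sigma')\ne h_i(\sigma'\sigma)\ \text{ for all }i\text{ and all }\sigma\ne\sigma'.\tag{2}$$

The second condition says that distinct symbols act on each neuron with distinct fixed points. In particular, no neuron is constant on $X$.

Fix $c\in\mathbb R^d$ with nonzero coordinates and $c_1=1$. It will be the normal of a wall. Define

$$f\triangleq c\cdot h,\qquad c^w\triangleq\frac{A_wc}{a_1(w)},\qquad\varphi_u(t)\triangleq a_1(u)t+h_1(u),\qquad K\triangleq h_1(X).$$

By (1), for $x\in X\cup\Sigma^*$,

$$f(xw)=a_1(w)\,c^w\!\cdot h(x)+f(w),\qquad c^w\!\cdot h(xu)=a_1(u)\,c^{uw}\!\cdot h(x)+c^w\!\cdot h(u).\tag{3}$$

Let $e_1$ be the first basis vector. A limit "as $c^w\to e_1$" is uniform over all strings $w$ for which $\|c^w-e_1\|$ is small. For ordered gates, all long strings qualify. For slow gates, long strings over $\{\sigma\sigma',\sigma'\sigma\}$ do.

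### 3.1. Typical thresholds

We first show that small contributions from the other neurons destroy little of the range of $h_1$.

**Proposition 3.1** *For almost every $B$, we have $\operatorname{vol}K>0$ and, for every $u$,*

$$\operatorname{vol}\big(h_1(Xu)\setminus c^w\!\cdot h(Xu)\big)\to0\quad\text{as }c^w\to e_1.$$

**Proof** Call a Borel set $E\subseteq K$ *stable* if $\operatorname{vol}(E\setminus c^w\cdot h(X))\to0$. If $E$ is stable, then (3) and the continuity of translations in $L^1$ give $\operatorname{vol}(\varphi_u(E)\setminus c^w\cdot h(Xu))\to0$. It therefore suffices to show that $K$ is stable and has positive volume.

In turn, it suffices to find one stable $E$ of positive volume. Indeed, $\bigcup_u\varphi_u(E)$ is then stable. If $u$ is a suffix of $x\in X$, the set $\varphi_u(E)$ has volume $a_1(u)\operatorname{vol}E$ and lies within $Ca_1(u)$ of $h_1(x)$. By the density theorem, the union covers almost all of $K$.

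*Case 1: the gates are slow, or they are ordered and $a_1(\sigma)+a_1(\sigma')>1$ for some $\sigma\neq\sigma'$.* Let $(v_0,v_1)$ be $(\sigma\sigma',\sigma'\sigma)$ or $(\sigma,\sigma')$, respectively. The maps $\varphi_{v_0}$ and $\varphi_{v_1}$ have distinct fixed points, and their slopes sum to more than one. Slightly shrinking the interval between the fixed points gives a compact interval $E$ with

$$E\subset\varphi_{v_0}(\operatorname{int}E)\cup\varphi_{v_1}(\operatorname{int}E).$$

This inclusion survives small changes of the intercepts. So, if $c^w$ is close to $e_1$, every $t\in E$ equals $a_1(v_j)t'+c^w\cdot h(v_j)$ for some $j$ and some $t'\in E$.

Since $\|c^{v_jw}-e_1\|\le\|c^w-e_1\|$, the step can be repeated from $t'$ and $v_jw$. By (3), this builds $x\in X$ with $c^w\cdot h(x)=t$. The same construction with $e_1$ in place of $c^w$ shows $E\subseteq K$. Thus $E$ is stable.

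*Case 2: the gates are ordered and $a_1(\sigma)+a_1(\sigma')<1$ for all $\sigma\ne\sigma'$.* For $x\in X$, write $h_1(x)=\sum_\sigma p_\sigma(x)B_{\sigma,1}$. The numbers $(1-a_1(\sigma))p_\sigma(x)$ are nonnegative. They sum to one, because the weights $B_{\sigma,1}=1-a_1(\sigma)$ give $h_1\equiv1$ on $X$. Also, $p_\sigma(x)\ge1$ if $x$ ends in $\sigma$. Hence, if $x$ ends in $\sigma$ and $x'$ ends in $\sigma'\ne\sigma$,

$$(1-a_1(\sigma))\,(p_\sigma(x)-p_\sigma(x'))\ge1-a_1(\sigma)-a_1(\sigma')>0.$$

It follows that $\|p(x)-p(x')\|\ge\kappa a_1(v)$ whenever $v$ is the longest common suffix of $x$ and $x'$.

Let $D>1$ solve $\sum_\sigma a_1(\sigma)^D=1$, and fix $\alpha\in(1,D)$. Give $X$ the product measure $\mu$ with symbol probabilities $a_1(\sigma)^D$. Let $\nu$ and $\nu_w$ be the laws of $h_1$ and $c^w\cdot h$. Fix the input weights of the other neurons, and draw the $B_{\sigma,1}$ as independent standard Gaussians. The Fourier transforms satisfy

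$$\mathbb E|\hat\nu_w(\xi)|^2\le\iint e^{-\xi^2\|p(x)-p(x')\|^2/2}\,d\mu\,d\mu\le C|\xi|^{-\alpha}\sum_{v\in\Sigma^*}a_1(v)^{2D-\alpha}\le C|\xi|^{-\alpha},$$

since $2D-\alpha>D$. The same bound holds for $\nu$.

Put $\varepsilon_w\triangleq\|c^w-e_1\|$. We also have $|\hat\nu_w(\xi)-\hat\nu(\xi)|\le C\varepsilon_w|\xi|$. Splitting the integral at $|\xi|=\varepsilon_w^{-1/2}$ gives

$$\mathbb E\int|\hat\nu_w-\hat\nu|^2\le C\big(\varepsilon_w^{1/2}+\varepsilon_w^{(\alpha-1)/2}\big).$$

Now $\varepsilon_w$ decays exponentially in $|w|$, and $c^w$ depends only on the anagram class of $w$. There are polynomially many classes of each length, so these bounds have a finite sum over all classes. Hence, almost surely, $\nu$ has an $L^2$ density, and the densities of $\nu_w$ converge to it in $L^2$. The subset of $K$ on which the density of $\nu$ is positive is then stable. □

For slow gates, the dominant neuron can change as the suffix grows. The next bound controls the effect of these changes.

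**Proposition 3.2** *Let $\beta_1,\dots,\beta_d\in(1/2,1)$ be distinct. There is $\kappa>0$ such that, for all $\gamma\in\mathbb R^d$, the set of subsums of the series with terms $z_k\triangleq\sum_i\gamma_i\beta_i^k$, $k\ge0$, has volume at least $\kappa\|\gamma\|$.*

**Proof** Assume $\gamma\ne0$. Let $M_k\triangleq\max_i|\gamma_i|\beta_i^k$, let $T_k$ be the set of subsums of $(z_j)_{j\ge k}$, and put $\rho_k\triangleq\operatorname{vol}(T_k)/M_k$. Then $M_{k+1}\ge M_k/2$ and $\operatorname{diam}T_k\le CM_k$. Since $T_k\supseteq T_{k+1}$, we have $\rho_k\ge\rho_{k+1}/2$.

Fix a large $R$. Call $k$ *clean* if one term of $z_k$ is, in absolute value, at least $R$ times each other term. For clean $k$,

$$M_k/2\le|z_k|\le2M_k,\qquad|z_k|\le2|z_{k+1}|.$$

The ratio of two nonzero terms is geometric in $k$. So the number of unclean indices is bounded independently of $\gamma$.

Suppose $k,\dots,l$ are clean. Downward induction gives $|z_j|\le|z_l|+\sum_{j<i\le l}|z_i|$ for $k\le j\le l$. Hence the subsums of $z_k,\dots,z_l$ span an interval of length at least $M_k/2$, with gaps at most $|z_l|$. They therefore include at least $\kappa M_k/M_l$ points that are pairwise more than $\operatorname{diam}T_{l+1}$ apart. This gives $\rho_k\ge\kappa\rho_{l+1}$.

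If all indices from $k$ on are clean, the gaps vanish in the limit, so $T_k$ is an interval and $\rho_k\ge1/2$. Combining boundedly many of these inequalities bounds $\rho_0$ from below. □

For a threshold $t$, put $t_w\triangleq(t-f(w))/a_1(w)$. By (3), comparing $f(xw)$ with $t$ amounts to comparing $c^w\cdot h(x)$ with $t_w$.

**Proposition 3.3** *Let $(G_w)_{w\in\Sigma^*}$ be Borel sets. Suppose that, for $c^w$ close enough to $e_1$, they lie in a fixed bounded interval and have volume bounded below by a positive constant. Then almost every $t$ has the following property: whenever $t\in f(Xw_0)$, some $w$ ending in $w_0$ satisfies $t_w\in G_w$.*

**Proof** We claim that, for every long $v$, the union of the sets $f(w)+a_1(w)G_w$ over strings $w$ ending in $v$ has volume at least $\kappa\|A_vc\|$ within distance $C\|A_vc\|$ of $f(v)$.

For ordered gates, take $w=v$.

For slow gates, take all $w\in\{\sigma\sigma',\sigma'\sigma\}^nv$. These share the same $a_1(w)$ and $c^w$. Up to a common translation, the values $f(w)$ are the subsums of $z_0,\dots,z_{n-1}$ in Prop. 3.2, with

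$$\gamma_i=a_i(v)\,c_i\,\big(h_i(\sigma\sigma')-h_i(\sigma'\sigma)\big).$$

By (2), $\|\gamma\|\ge\kappa\|A_vc\|$. For large $n$, $c^w$ is close to $e_1$ and $\sum_{k\ge n}|z_k|\le Ca_1(w)$, with $C$ independent of $v$. So the $Ca_1(w)$-neighborhood of the values $f(w)$ has volume at least $\kappa\|A_vc\|$. We can thus select $\kappa\|A_vc\|/a_1(w)$ of these strings for which the sets $f(w)+a_1(w)G_w$ are disjoint. This proves the claim.

Fix $w_0$, and let $U$ be the union of the sets $f(w)+a_1(w)G_w$ over strings $w$ ending in $w_0$. Apply the claim to longer and longer suffixes $v$ of some $x\in Xw_0$. It shows that $f(x)$ is not a density point of the complement of $U$. Hence $f(Xw_0)\setminus U$ is null. There are countably many $w_0$. □

From now on, $B$ satisfies Prop. 3.1. We call $t$ *typical* if it is not the maximum or minimum of $f$ on any cylinder, and the property in Prop. 3.3 holds for each of these families:

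- **(a)** $G_w=\bigcap_jc^w\cdot h(Xu_j)$, for any strings $u_1,\dots,u_m$ with $\operatorname{vol}\bigcap_jh_1(Xu_j)>0$;
- **(b)** $G_w$ is the open interval between $c^w\cdot h(u)$ and $c^w\cdot h(v)$, for any strings $u\ne v$.

These countably many families satisfy the hypothesis of Prop. 3.3, by Prop. 3.1 and (2). So almost every $t$ is typical. The definition refers only to the target, which is what lets us handle all imitators at once.

### 3.2. Dimension of a typical boundary

For anagrams $u$ and $v$, define the *offset* $\tau(u,v)\triangleq(h_1(u)-h_1(v))/a_1(u)$. Then $\varphi_u(t)=\varphi_v(t+\tau(u,v))$.

**Proposition 3.4** *The offsets are dense in $\mathbb R$.*

**Proof** We have $\sum_{|u|=n}a_1(u)=s^n$. So some anagram class of length $n$ has $N$ members, with $Na_1(u)\ge s^n/(n+1)^{|\Sigma|}$. Their values under $h_1$ are bounded and distinct, so two of them differ by at most $C/N$. As $s>1$, there are arbitrarily small positive offsets.

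For anagram pairs $(u,v)$ and $(u',v')$ and a symbol $\sigma$, (1) gives

$$\tau(u\sigma^ju',v\sigma^jv')=\tau(u,v)+\frac{\tau(u',v')}{a_1(u)\,a_1(\sigma)^j}.$$

Given $\varepsilon>0$, take $0<\tau(u',v')<\varepsilon a_1(u)$, and choose $j$ so that the last term lies in $(a_1(\sigma)\varepsilon,\varepsilon]$. Iterating from the offset $0$ shows that offsets are $\varepsilon$-dense in $[0,\infty)$. Exchanging $u$ and $v$ changes the sign. □

We now bring in a second model. Let $Y:X\to\mathbb R^m$ be any full state map, with affine maps $F^Y_u$. The next result says that fixing $h_1$ can leave at least $m-1$ degrees of freedom in $Y$.

**Proposition 3.5** *There are strings $u_1,\dots,u_m$ with $\operatorname{vol}\bigcap_jh_1(Xu_j)>0$ such that any points $y_j\in Y(Xu_j)$, $1\le j\le m$, are affinely independent.*

**Proof** For $t\in K$, let $V(t)$ be the affine hull of $\{Y(x):x\in X,\ h_1(x)=t\}$. These sets are compact and upper semicontinuous in $t$, so $V$ is Borel. Let $k$ be the essential supremum of $\dim V$, and let $\Omega\triangleq\{t:\dim V(t)=k\}$. We show that $k\ge m-1$.

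We always have $F^Y_uV(t)\subseteq V(\varphi_u(t))$, and $F^Y_u$ is invertible. Hence, for almost every $t\in\Omega$ and all $u$,

$$\varphi_u(t)\in\Omega,\qquad V(\varphi_u(t))=F^Y_uV(t).\tag{4}$$

For anagrams $u,v$ with offset $\tau$, the map $(F^Y_v)^{-1}F^Y_u$ is the translation by some vector $\theta$. So (4) gives

$$V(t+\tau)=V(t)+\theta\quad\text{for almost every }t\in\Omega_\tau\triangleq\Omega\cap(\Omega-\tau).\tag{5}$$

If $\Omega',\Omega''\subseteq\Omega$ have positive volume, then $\operatorname{vol}(\Omega'\cap(\Omega''-\tau))$ is continuous in $\tau$ and not identically zero. By Prop. 3.4, it is positive at some offset. Thus (5) forces the direction of $V(t)$ to be almost everywhere one linear space $V_0$. Write $V(t)=V_0+g(t)$, where $g:\Omega\to V_0^\perp$ is bounded and measurable.

Consider

$$\iint_{\Omega_\tau\times\Omega_\tau}\big\|g(t+\tau)-g(t)-g(t'+\tau)+g(t')\big\|\,dt\,dt'.$$

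This integral is continuous in $\tau$ and vanishes at all offsets, so it vanishes for all $\tau$. Hence $g(t+\tau)-g(t)$ equals a constant $\psi(\tau)$ almost everywhere on $\Omega_\tau$.

For small $\tau$ and $\tau'$, the set $\Omega_\tau\cap\Omega_{\tau+\tau'}$ has positive volume, so $\psi(\tau+\tau')=\psi(\tau)+\psi(\tau')$. Being bounded, $\psi$ is linear near zero, say $\psi(\tau)=\tau e$. By Fubini's theorem, $g(t)-te$ is almost everywhere constant on the part of $\Omega$ in any sufficiently short interval. Since $\Omega$ is bounded, almost all $V(t)$, $t\in\Omega$, lie in a finite union $\Lambda$ of disjoint translates of $V_0+\mathbb Re$.

By (4), there is $x\in X$ with $Y(xu)\in\Lambda$ for all $u$. These points are dense in $Y(X)$, so $Y(X)\subseteq\Lambda$. By continuity, some $Y(Xw)$ lies in a single translate. Then $Y(X)=(F^Y_w)^{-1}Y(Xw)$ lies in an affine space of dimension at most $k+1$. As $Y$ is full, $k\ge m-1$.

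For each $t\in\Omega$, choose $m$ elements of $X$ with $h_1=t$ and affinely independent images under $Y$. Take suffixes $u_j$ of them so long that independence holds throughout the cylinders. There are countably many tuples of strings, so one of them has $\operatorname{vol}\bigcap_jh_1(Xu_j)>0$. □

By typicality, contracted copies of this configuration occur everywhere on the boundary. The contraction may be arbitrarily uneven across coordinates. The following proof shows that a definable set still looks flat at the scale of these copies.

**Proposition 3.6** *Let $t$ be typical, and let $Z\triangleq\{x\in Xw_0:f(x)=t\}$ be nonempty. Every definable set containing $Y(Z)$ has dimension at least $m-1$.*

**Proof** Choose real coordinates in which the linear part of each $F^Y_w$ is $DO$, with $D$ positive diagonal and $O$ orthogonal. This is possible because the matrices are simultaneously diagonalizable over $\mathbb C$.

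Let $W\supseteq Y(Z)$ be definable of least dimension $k$. Call $p\in W$ *regular* if, near $p$, the set $W$ is a $C^1$ manifold of dimension $k$, and each Plücker coordinate of its tangent space vanishes either everywhere or nowhere. By (O1), the other points form a definable set of smaller dimension. By minimality, there is $x\in Z$ with $p=Y(x)$ regular.

Take $u_1,\dots,u_m$ from Prop. 3.5. Apply typicality, with family (a), to longer and longer suffixes of $x$. This gives a sequence of strings $w$ and, for each of them, elements $x_j\in Xu_j$ with $x_jw\in Z$. Put $y_j\triangleq Y(x_j)$. The points $F^Y_w(y_j)$ lie in $W$ and tend to $p$.

Write the linear part of $F^Y_w$ as $DO$. Let $I$ be a set of $k$ indices at which the Plücker coordinate of $D^{-1}T_pW$ is largest in absolute value. Passing to a subsequence, we may assume that $I$ is fixed.

Near $p$, the set $W$ is the graph of a $C^1$ function $g$ of the coordinates in $I$. For $i\in I$ and $l\notin I$, the derivative $\partial_ig_l$ is, up to sign, a ratio of two Plücker coordinates. So it vanishes everywhere or nowhere. Moreover, by the choice of $I$,

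$$R_{li}\triangleq\partial_ig_l(p_I)\,D_{ii}/D_{ll}\quad\text{satisfies}\quad|R_{li}|\le1.$$

Put $\eta_j\triangleq O(y_j-y_1)$. These vectors are bounded, and $D\eta_j=F^Y_w(y_j)-F^Y_w(y_1)$. The mean value theorem gives

$$\eta_{j,l}=\sum_{i\in I}(1+o(1))\,R_{li}\,\eta_{j,i}=\sum_{i\in I}R_{li}\,\eta_{j,i}+o(1)\qquad(l\notin I).$$

The first equality holds because each derivative is either identically zero, or continuous and nonzero at $p_I$.

Hence $y_1,\dots,y_m$ lie within $o(1)$ of an affine space of dimension $k$. By compactness, there are limit points in $Y(Xu_1),\dots,Y(Xu_m)$ that lie in such a space. They are affinely independent, so $k\ge m-1$. □

## 4. Finite or faithful quotients

**Theorem 4.1** *Let $\mathcal S$ be $\mathit{top}_r$ or $\mathit{rank}_r$. Fix a width $d$, admissible gates, and an oblique piecewise affine head. For almost every $B$ and, given $B$, almost every $b$, exactly one of the following holds.*

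1. ***Finite.*** *For some $N$, the class of $\mathcal L(u)$ for $|u|\ge N$ depends only on the last $N$ symbols of $u$. In particular, $\mathcal L$ is $\mathcal S$-regular.*
2. ***Faithful.*** *No two distinct strings are $\equiv_{\mathcal S}$-equivalent. Every SSM with a definable head that imitates $\mathcal L$ has $a_1,\dots,a_d$ among its gate vectors. If $h'$ is its state, there are an affine map $R$ and a number $q<1$ with*
$$\|h(u)-R(h'(u))\|=O(q^{|u|}).$$

*If $s<1$, the first case holds for almost every $b$. If $s>1$ and the head has a wall, the second holds on a set of biases of positive measure.*

**Proof** Discard the biases for which some $h(u)+b$ lies on the arrangement, and those excluded by Prop. 2.2.

If $s<1$, the gates are ordered. For every $c$ and $n$, the set $c\cdot h(X)$ is covered by intervals of total length $O(s^n)$, so it is null. For almost every $b$, the set $h(X)+b$ therefore misses the arrangement, and Prop. 2.1 applies.

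Let $s>1$. Each wall $P$ lies in a hyperplane $c\cdot y=\theta$ with $c_1=1$. Take $B$ satisfying (2) and Prop. 3.1 for all these normals. Discard the null set of biases for which some threshold $t\triangleq\theta-c\cdot b$ is not typical.

By Prop. 3.1 and (3), $f(X)$ has positive volume. By Fubini's theorem, so does $P-h(X)$, which is the set of biases for which $h(X)+b$ meets $P$.

If $h(X)+b$ meets no wall, Props. 2.1 and 2.2 give the first case. Suppose that $h(x_0)+b\in P$ for some $x_0\in X$. Let $\mathcal C^+$ and $\mathcal C^-$ be the classes on the sides $c\cdot y>\theta$ and $c\cdot y<\theta$ of $P$. Choose a suffix $w_0$ of $x_0$ so long that every string $u$ ending in $w_0$ has class $\mathcal C^+$ if $f(u)>t$, and $\mathcal C^-$ if $f(u)<t$. Put $Z\triangleq\{x\in Xw_0:f(x)=t\}$.

*(i) No strings are merged.* Let $u\ne v$. Typicality, with family (b), gives $w$ ending in $w_0$ such that $f(uw)$ and $f(vw)$ lie on opposite sides of $t$. So $u\not\equiv_{\mathcal S}v$. In particular, the first case fails.

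*(ii) An imitator maps $Z$ into a set of positive codimension.* Let $\mathcal L'$ imitate $\mathcal L$, with state $h'$ and a definable head $H'$ into which we absorb its bias. Restrict $n$ to a sequence along which $\mathit{err}_n\to0$.

The fraction of strings of length $n$ that contain each symbol at least $n/(2|\Sigma|)$ times tends to one. So there are anagram classes $\Pi_n\subseteq\Sigma^n$ with such counts on which the fraction of disagreements tends to zero. For fixed $v$, the fraction of $\Pi_n$ ending in $v$ is eventually at least $(4|\Sigma|)^{-|v|}$. Thus, for large $n$, the two models agree on some string of $\Pi_n$ ending in $v$.

Let $x\in Z$, and let $v$ be a suffix of $x$ longer than $w_0$. As $t$ is typical, $f-t$ takes both signs on $Xv$. By (1), there are $v^+$ and $v^-$ ending in $v$ such that $f>t$, respectively $f<t$, on all finite and infinite strings ending in them. For large $n$, we obtain $u^\pm\in\Pi_n$ ending in $v^\pm$ with $\mathcal L'(u^\pm)\in\mathcal C^\pm$.

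Let $M$ be the affine hull of $h'(X)$, let $k$ be its dimension, and fix $x^*\in X$. By (1), for $u\in\Pi_n$,

$$h'(u)=h'(x^*u)+z_n,\tag{6}$$

where $z_n$ does not depend on $u$. The sets

$$Q_z\triangleq\{y\in M:\operatorname{softmax}H'(y+z)\in\mathcal C^+\}$$

form a definable family. Let $W_n$ be the boundary of $Q_{z_n}$ in $M$, intersected with a fixed closed ball containing $h'(X)$. By (O1), $\dim W_n\le k-1$.

The segment from $h'(x^*u^+)$ to $h'(x^*u^-)$ meets $W_n$, and its endpoints are close to $h'(x)$ when $v$ is long. Therefore $\operatorname{dist}(h'(x),W_n)\to0$ for every $x\in Z$. A subsequence of $(W_n)$ has a Hausdorff limit $W'$, and $h'(Z)\subseteq W'$. By (O2), $W'$ is definable and $\dim W'\le k-1$.

*(iii) On $X$, $f$ is an affine function of $h'$.* The affine hull of the image of $(h,h')$ on $X$ is invariant under the joint recurrence. Affine coordinates on it give a full state map $Y:X\to\mathbb R^m$. Write $f=\tilde f(Y)$ and $h'=\pi(Y)$, where $\tilde f$ and $\pi$ are affine and $\pi$ is onto $M$.

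Suppose $\tilde f$ is not constant on the fibers of $\pi$. Then $(\tilde f,\pi)$ is onto $\mathbb R\times M$. The preimage of $\{t\}\times W'$ is definable, contains $Y(Z)$, and has dimension at most $(k-1)+(m-k-1)=m-2$. This contradicts Prop. 3.6.

*(iv) All neurons are recovered.* Let $\mathcal E$ be the space of functions on $X$ that are affine in $h'$. It contains $f$ and is closed under the substitutions $x\mapsto xu$. So it contains $(A_uc)\cdot h$ for every $u$.

The maps $u\mapsto a_i(u)$ are distinct characters of the monoid $\Sigma^*$, hence linearly independent. Since all $c_i\neq0$, the vectors $A_uc$ span $\mathbb R^d$. Thus $h=R\circ h'$ on $X$ for some affine $R$, and (1) gives the bound on finite strings.

Finally, work modulo constants. Each $h_i$ is a nonzero common eigenvector of the substitutions, with eigenvalues $a_i(u)$. The complexification of $\mathcal E$ is spanned by common eigenvectors whose eigenvalues come from the gate vectors of $\mathcal L'$. So each $a_i$ is one of those gate vectors. □

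In the first case, the algorithm of Mayr et al. (2023) terminates, by their Corollary 3.1. In the second, no PDFA is equivalent to $\mathcal L$, so no hypothesis passes an exact equivalence query.

### 4.1. Least width of an imitator

**Corollary 4.1** *For almost every model in Theorem 4.1, the least width of an imitating SSM with a definable head is $1$ in the finite case and $d$ in the faithful case. The same holds for equivalent SSMs.*

**Proof** In the faithful case, an imitator has $d$ distinct gate vectors, and $\mathcal L$ is equivalent to itself.

In the finite case, take one neuron with gate $1/(|\Sigma|+2)$ and input weights $1,\dots,|\Sigma|$. Pad short strings on the left with a blank of weight $0$. Distinct padded suffixes of length $N$ place the state in disjoint closed intervals. A piecewise affine head can output the required class on each interval. □

As an example, take $\Sigma=\{0,1\}$, $\mathcal S=\mathit{top}_1$ and $d=1000$. Let the gates be time-invariant, with $a_2,\dots,a_{1000}$ distinct and below $10^{-6}$. Let the head give logits $0$, $\sum_iy_i$ and $-1$ to the symbols $0$, $1$ and $\$$.

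If $a_1=2/5$, the quotient is almost always finite. If $a_1=3/5$, then for almost all input weights there is a set of biases of positive measure on which every SSM of width $999$ with a definable head has $\liminf\mathit{err}_n>0$. One neuron with long memory makes all the others observable.

### 4.2. Recovering probabilities

Let $\mathcal S=\mathit{top}_1$, and let the head of the target be affine with pairwise distinct coordinates. Say that $\sigma$ and $\sigma'$ *compete* if $h(X)+b$ meets a wall between the classes $\{\sigma\}$ and $\{\sigma'\}$. In the faithful case, at least one pair competes.

**Corollary 4.2** *For almost every such model in Theorem 4.1, let $\sigma$ and $\sigma'$ compete, and let $\mathcal L'$ be an imitating SSM with an affine head. Then there are $T>0$ and $q<1$ such that*

$$\ln\frac{\mathcal L'(u)(\sigma)}{\mathcal L'(u)(\sigma')}=\frac1T\ln\frac{\mathcal L(u)(\sigma)}{\mathcal L(u)(\sigma')}+O(q^{|u|}).$$

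**Proof** Use the notation of the proof of Theorem 4.1 for this wall, with $\mathcal C^+=\{\sigma\}$ by symmetry. The log-ratio of $\mathcal L$ is a positive multiple of $f-t$. Let $g$ be the log-ratio of $\mathcal L'$, which is affine in $h'$.

We have $g(u^+)>0>g(u^-)$ for strings sharing arbitrarily long suffixes with any given $x\in Z$. So $g$ vanishes on $Z$. By Prop. 3.6, the affine equations $f=t$ and $g=0$ on $\mathbb R^m$ are dependent. Hence $g=\gamma(f-t)$ on $X$ for some real $\gamma$. By (6),

$$0<g(u^+)-g(u^-)=\gamma\,\big(f(x^*u^+)-f(x^*u^-)\big),$$

so $\gamma>0$. Now apply (1). □

Thus agreement on the most likely symbol fixes the odds of each competing pair, up to a temperature, after every long prefix. This includes prefixes after which neither symbol is likely.

## 5. Related Work

Carrasco et al. (2024) prove that, for an equivalence on distributions, regularity coincides with recognizability by a PDFA. They do not determine which networks are regular. The finite case above is the isolated cut-point mechanism of Rabin (1963). For one neuron with a time-invariant gate, Šíma and Savický (2018) characterize the thresholds that give regular languages. Alsmann et al. (2026) study the expressiveness of diagonal models through temporal logic. These works concern which languages arise, whereas Theorem 4.1 describes all diagonal networks that produce a given one. Its form recalls the theorem of Cobham (1969), where a set with two unrelated presentations must be simple.

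The closest identifiability results assume richer observations or richer inputs. Roeder et al. (2021) show that representations agree up to a linear map when the conditional distributions are equal, for linear output layers and under a diversity condition. Koplon and Sontag (1993) prove uniqueness of minimal realizations for linear systems of which only output signs are observed. Their inputs are real, so the state can be steered continuously onto a decision boundary. Finlayson et al. (2026) use feasible token rankings as a signature of the output layer. Here the alphabet is finite, only a ranking is observed, and the imitator may have any width and a nonlinear head. We know of no earlier result that identifies the recurrence under these conditions.

Several tools come from fractal geometry. Case 2 of Prop. 3.1 adapts the transversality method of Falconer (1988) and Solomyak (1998). The covering criterion in Prop. 3.2 goes back to Kakeya (1914). Prop. 3.3 is related to the universal expansions of Sidorov (2003). The accumulation of small offsets in Prop. 3.4 follows an idea used by Fraser et al. (2015).

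## 6. Conclusions

For generic one-layer models with ordered or slow positive gates and a piecewise affine head, a ranking equivalence has only two possible effects. It reduces the model to a bounded window of symbols, or it separates all strings and keeps every neuron necessary among diagonal imitators. In the second case, any automaton or narrower diagonal network is necessarily inexact.

The results assume exact real arithmetic. They show that each narrower diagonal model has a positive asymptotic error, but give no lower bound that is uniform over heads. They do not cover stacked layers, non-commuting transitions, targets with complex gates or with gates that are neither ordered nor slow, or equivalences with curved boundaries such as quantization. Whether the dichotomy extends to those cases is left open.

## References

E. Alsmann, L. Noori, and M. Lange. On the expressiveness of state space models via temporal logics. arXiv:2601.19467, 2026.

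M. Carrasco, F. Mayr, and S. Yovine. Congruence-based learning of probabilistic deterministic finite automata. arXiv:2412.09760, 2024.

A. Cobham. On the base-dependence of sets of numbers recognizable by finite automata. *Math. Systems Theory*, 3:186–192, 1969.

K. J. Falconer. The Hausdorff dimension of self-affine fractals. *Math. Proc. Cambridge Philos. Soc.*, 103:339–350, 1988.

M. Finlayson, A. Grivas, X. Ren, and S. Swayamdipta. Token rankings are unforgeable language model signatures. arXiv:2606.04459, 2026.

J. M. Fraser, A. M. Henderson, E. J. Olson, and J. C. Robinson. On the Assouad dimension of self-similar sets with overlaps. *Adv. Math.*, 273:188–214, 2015.

A. Gu and T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.

S. Kakeya. On the partial sums of an infinite series. *Tôhoku Sci. Rep.*, 3, 1914.

R. Koplon and E. D. Sontag. Linear systems with sign-observations. *SIAM J. Control Optim.*, 31(5):1245–1266, 1993.

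J.-M. Lion and P. Speissegger. A geometric proof of the definability of Hausdorff limits. *Selecta Math.*, 10:377–390, 2004.

F. Mayr, S. Yovine, M. Carrasco, F. Pan, and F. Vilensky. A congruence-based approach to active automata learning from neural language models. In *ICGI*, volume 217 of *PMLR*, pages 250–264, 2023.

M. O. Rabin. Probabilistic automata. *Information and Control*, 6:230–245, 1963.

G. Roeder, L. Metz, and D. P. Kingma. On linear identifiability of learned representations. In *ICML*, 2021.

N. Sidorov. Universal β-expansions. *Period. Math. Hungar.*, 47:221–231, 2003.

J. Šíma and P. Savický. Quasi-periodic β-expansions and cut languages. *Theoret. Comput. Sci.*, 720:1–23, 2018.

B. Solomyak. Measure and dimension for some fractal families. *Math. Proc. Cambridge Philos. Soc.*, 124:531–546, 1998.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

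L. van den Dries. Limit sets in o-minimal structures. In *O-minimal Structures: Proceedings of the RAAG Summer School, Lisbon 2003*. Cuvillier, 2005.

G. Weiss, Y. Goldberg, and E. Yahav. Learning deterministic weighted automata with queries and counterexamples. In *NeurIPS*, volume 32, 2019.

A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9:1051–1094, 1996.
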